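# Sharp Asymptotic Normality and Third-Order Bias of the Randomized Midpoint Sampling Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Balasubramanian and Erdogdu proved central limit theorems for numerical integration with the randomized midpoint discretization of Langevin diffusions. For general test functions their best rate is $n^{1/3}$, the rate of the Euler scheme. We show that the same estimators converge at rate $n^{2/5}$ in the overdamped case and $n^{3/7}$ in the underdamped case. We compute the limit laws and show that, in general, no decreasing step-size sequence does better. The potential is only assumed to be $\mathcal C^2$, strongly convex and gradient Lipschitz, and the test function need not be differentiable. We also prove that the underdamped chain with constant step-size $h$ has Wasserstein-2 bias $\mathcal O(dh^3)$. At bounded condition number this gives the complexity $\tilde{\mathcal O}(d^{1/3}\epsilon^{-1/3})$, which matches a recent lower bound for the method.

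## 1 Introduction

This paper is about evaluating the integral
$$\pi(\varphi)=\int\varphi\,d\pi,\qquad \pi(dx)\propto e^{-f(x)}dx\ \text{ on }\mathbb R^d,\tag{1}$$
using gradients of $f$. A standard approach is to discretize a Langevin diffusion with step-sizes $\gamma_k\downarrow0$ and to average $\varphi$ along the iterates with weights $\gamma_k$. Large steps reduce the variance of this average and small steps reduce its bias. The order of the bias therefore decides the rate of the central limit theorem (CLT), and with it the length of a confidence interval for (1).

For the Euler scheme, Lamberton and Pagès [LP02] found the best rate to be $n^{1/3}$. Pagès and Rey [PR18] reached $n^{2/5}$ with Talay's second-order scheme and modified weights. Pagès and Panloup [PP16] approached $n^{1/2}$ by combining several chains in a multilevel extrapolation. Both improvements require higher derivatives of the coefficients.

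The randomized midpoint method of Shen and Lee [SL19] was designed to work without such derivatives. He, Balasubramanian and Erdogdu [HBE20] studied it as a numerical integrator. Their Theorems 2 and 4 give rates up to $n^{1/3}$, which suggested that the method gains nothing over the Euler scheme for this task. A faster rate appears there only for functions $\langle v,\nabla\phi(x)\rangle$ of position and velocity, a class that contains no non-constant function of the position.

The corresponding question for sampling has also remained open. For the underdamped method, the known Wasserstein bias is $\mathcal O(\sqrt d\,h^{3/2})$, which gives the complexity $\tilde{\mathcal O}(d^{1/3}\epsilon^{-2/3})$ [SL19, HBE20, YKD24]. The order $3/2$ is optimal for approximating paths [CLW21]. Srinivasan and Nagaraj [SN25] obtained $\tilde{\mathcal O}(d^{1/3}\epsilon^{-1/3})$, for sufficiently small $\epsilon$, with a different algorithm, the Poisson midpoint method of [KN24]. Chen, Chewi, Lu and Zhang [CCLZ26] proved that the Shen–Lee method needs order $d^{1/3}\epsilon^{-1/3}$ steps, and left the gap to the upper bound open.

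**Our Contributions.**

1. For the overdamped method we prove a CLT at rate $n^{2/5}$ (Theorem 1). Its bias constant is $-\frac1{12}\mathrm{Cov}_\pi(\varphi,\|D^2f\|_F^2)$.
2. For the underdamped method we prove a CLT at rate $n^{3/7}$, again with an explicit bias constant (Theorem 2). Both rates are sharp for these estimators. Neither theorem uses a third derivative of $f$ or a second derivative of $\varphi$.
3. We bound the Wasserstein-2 bias of the underdamped method by $\mathcal O(dh^3)$ (Proposition 3.1). This closes the gap in [CCLZ26] for that method, up to a logarithm.

Several ideas in the proofs come from earlier work. Expressing the bias through a Poisson equation is classical; see [MST10]. Cancellation at stationarity for $\mathcal C^2$ potentials was exploited for the Euler scheme in [PW26]. The analysis of deterministic midpoint rules in [CCLZ26] conditions on the endpoint of a stationary path and interpolates along the local error, as we do. The principle that a centered perturbation moves a smooth law only to second order is used in [KN24, SN25, CCLZ26].

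In our setting the perturbation depends on the state through a Hessian that cannot be differentiated. We handle it by an exact change of variables, and in the underdamped case we move the velocity before the position.

### 1.1 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $H=D^2f$. For $p\ge0$, a measurable $F$ and a locally Lipschitz $\psi$, put
$$|F|_p=\operatorname*{ess\,sup}_z\frac{|F(z)|}{(1+|z|)^p},\qquad [\psi]_p=|\nabla\psi|_p .$$
A *test function* is a locally Lipschitz $\varphi$ with $[\varphi]_p<\infty$ for some $p$. Let $\Gamma_n^{(\ell)}=\sum_{k\le n}\gamma_k^\ell$ and $\Gamma_n=\Gamma_n^{(1)}$. Initial points are independent of the noise and have moments of all orders.

**Assumption 1.1.** $f\in\mathcal C^2(\mathbb R^d)$ and $mI_d\preceq H\preceq MI_d$ with $0<m\le M<\infty$. We set $\kappa=M/m$.

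**Assumption 1.2.** The sequence $(\gamma_n)$ is positive and non-increasing, $\gamma_n\to0$, and $\Gamma_n\to\infty$.

## 2 Results for the Overdamped Langevin Diffusion

The diffusion $dX_t=-\nabla f(X_t)dt+\sqrt2\,dW_t$ has invariant law $\pi$, generator $\mathcal A=\Delta-\nabla f\cdot\nabla$ and semigroup $P_t$. Let $\tau=\alpha h$, where $\alpha\sim U[0,1]$ is independent of $W$. One randomized midpoint step of size $h$ is
$$\hat x=x-\tau\nabla f(x)+\sqrt2\,W_\tau,\qquad \Phi_h(x)=x-h\nabla f(\hat x)+\sqrt2\,W_h.\tag{RLMC}$$
The chain is $x_k=\Phi_{\gamma_k}(x_{k-1})$, with fresh randomness at each step. The estimator of (1) is $\pi_n^\gamma(\varphi)=\Gamma_n^{-1}\sum_{k=1}^n\gamma_k\varphi(x_{k-1})$.

**Theorem 1.** *Let Assumptions 1.1 and 1.2 hold, and let $\varphi$ be a test function. Put $g=\int_0^\infty(P_t\varphi-\pi(\varphi))\,dt$ and*
$$\sigma^2=2\,\mathrm{Cov}_\pi(\varphi,g),\qquad \varrho=-\tfrac1{12}\mathrm{Cov}_\pi\big(\varphi,\|D^2f\|_F^2\big).$$
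*Then*
$$\pi_n^\gamma(\varphi)-\pi(\varphi)=\frac{N_n}{\sqrt{\Gamma_n}}+(\varrho+o(1))\frac{\Gamma_n^{(3)}}{\Gamma_n},\qquad N_n\xrightarrow{d}\mathcal N(0,\sigma^2),\tag{2}$$
*where the $o(1)$ is deterministic. In particular, suppose that $\hat\gamma_n:=\Gamma_n^{(3)}/\sqrt{\Gamma_n}$ has a limit $\hat\gamma_\infty$.*

*(i) If $\hat\gamma_\infty=0$, then $\sqrt{\Gamma_n}\,(\pi_n^\gamma(\varphi)-\pi(\varphi))\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

*(ii) If $0<\hat\gamma_\infty<\infty$, then $\sqrt{\Gamma_n}\,(\pi_n^\gamma(\varphi)-\pi(\varphi))\xrightarrow{d}\mathcal N(\varrho\hat\gamma_\infty,\sigma^2)$.*

*(iii) If $\hat\gamma_\infty=\infty$, then $\hat\gamma_n^{-1}\sqrt{\Gamma_n}\,(\pi_n^\gamma(\varphi)-\pi(\varphi))\xrightarrow{p}\varrho$.*

**Remark 1.** For $\gamma_k=k^{-1/5}$ the theorem gives
$$n^{2/5}\big(\pi_n^\gamma(\varphi)-\pi(\varphi)\big)\xrightarrow{d}\mathcal N\big(2\varrho,\tfrac45\sigma^2\big).$$
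For $\gamma_k=k^{-\beta}$ with $\frac15<\beta<1$, it gives an unbiased CLT at rate $n^{(1-\beta)/2}$.

The exponent $2/5$ is sharp. Hölder's inequality gives $\Gamma_n^{(q+1)}\ge\Gamma_n^{q+1}/n^q$, so
$$\max\big\{\Gamma_n^{-1/2},\ \Gamma_n^{(q+1)}/\Gamma_n\big\}\ge n^{-q/(2q+1)}.\tag{3}$$
If $\sigma\varrho\ne0$, then by (2) and (3) with $q=2$, no sequence satisfying Assumption 1.2 makes the error $o_P(n^{-2/5})$. By reversibility, $\sigma>0$ for every non-constant $\varphi$. A test function with $\varrho\neq0$ exists whenever $\|D^2f\|_F$ is not constant.

**Remark 2.** The functions $\varphi=\mathcal A\phi$ of [HBE20, Theorem 2] are test functions in our sense, and for them $\sigma^2=2\pi(|\nabla\phi|^2)$. That theorem has a bias term of order $\Gamma_n^{(2)}/\Gamma_n$, which is absent from (2). The constant printed there contains $\mathrm{tr}((D^2\phi)^2)$ where the Taylor expansion gives $\mathrm{tr}(D^2\phi\,D^2f)$. For smooth $f$, the corrected constant equals $-\frac12\pi(\mathcal A^2\phi)=0$.

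## 3 Results for the Underdamped Langevin Diffusion

With friction $2$ and inverse mass $u$, the diffusion is
$$dX_t=V_t\,dt,\qquad dV_t=-2V_t\,dt-u\nabla f(X_t)\,dt+2\sqrt u\,dW_t .$$
Its invariant law is $\nu=\pi\otimes\mathcal N(0,uI_d)$, and we again denote its semigroup by $P_t$. Let $a(t)=(1-e^{-2t})/2$. With $\tau=\alpha h$ as before, the step $\Phi_h(x,v)=(x^+,v^+)$ of [SL19] is
$$\begin{aligned}
\hat x&=x+a(\tau)v-\tfrac u2(\tau-a(\tau))\nabla f(x)+2\sqrt u\textstyle\int_0^\tau a(\tau-s)\,dW_s,\\
x^+&=x+a(h)v-uh\,a(h-\tau)\nabla f(\hat x)+2\sqrt u\textstyle\int_0^h a(h-s)\,dW_s,\\
v^+&=a'(h)v-uh\,a'(h-\tau)\nabla f(\hat x)+2\sqrt u\textstyle\int_0^h a'(h-s)\,dW_s .
\end{aligned}\tag{RULMC}$$
We assume $0<u<4/M$, which includes the range $u<4/(2M-m)$ of [HBE20].

Dividing $(x,v)$ by $\sqrt u$ and replacing $f$ by $f(\sqrt u\,\cdot)$ reduces both the diffusion and the chain to $u=1$. It replaces $(m,M)$ by $(um,uM)$. We call these the *normalized units*.

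### 3.1 Bias and Wasserstein-2 Rates for Constant Step-size RULMC

**Proposition 3.1.** *There are universal constants $c_0,C>0$ with the following property. Let Assumption 1.1 hold, $u=1/M$ and $\gamma_n=h\le c_0\kappa^{-1/4}$. Then the (RULMC) chain has a unique invariant law with finite second moment, and its position marginal $\pi_h$ satisfies*
$$\sqrt m\,W_2(\pi_h,\pi)\le C\sqrt\kappa\,d\,h^3 .$$
*If $(x_0,v_0)=(\arg\min f,0)$, then*
$$\sqrt m\,W_2(\mathrm{Law}(x_n),\pi)\le C\sqrt d\,e^{-nh/(32\kappa)}+C\sqrt\kappa\,d\,h^3.$$
*Hence, for $0<\epsilon\le1$ and a suitable $h$, the left side is at most $\epsilon$ after*
$$\mathcal O\Big(\big(\kappa^{5/4}+\kappa^{7/6}d^{1/3}\epsilon^{-1/3}\big)\log\frac{2d}\epsilon\Big)\ \text{ steps.}$$

**Remark 3.** At bounded $\kappa$, the powers of $d$ and $\epsilon$ match the lower bound for (RULMC) in [CCLZ26, Theorem 1.2]. The bound of [SL19] is $\tilde{\mathcal O}(\kappa d^{1/3}\epsilon^{-2/3}+\kappa^{7/6}d^{1/6}\epsilon^{-1/3})$, and ours is smaller when $\epsilon\ll\kappa^{-1/2}$. We do not claim that the dependence on $\kappa$ is optimal.

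### 3.2 CLT with Decreasing Step-size

The estimator is now $\nu_n^\gamma(\varphi)=\Gamma_n^{-1}\sum_{k=1}^n\gamma_k\varphi(x_{k-1},v_{k-1})$. In normalized units, define
$$w=-2\nabla f-Hv,\qquad b_1=v\cdot w+\Delta f,\qquad b_2=|\nabla f|^2-\Delta f,$$
and the vector field on $\mathbb R^{2d}$
$$\mathcal J=\tfrac1{24}\Big((2b_1+b_2)\nabla f-H\nabla f,\ \ b_1w+Hw-H^2v\Big).\tag{4}$$

**Theorem 2.** *Let Assumptions 1.1 and 1.2 hold, let $0<u<4/M$, and let $\varphi$ be a test function on $\mathbb R^{2d}$. Then $g=\int_0^\infty(P_t\varphi-\nu(\varphi))\,dt$ is a test function. Put $\sigma^2=2\,\mathrm{Cov}_\nu(\varphi,g)$ and, in normalized units, $\varrho=\nu(\mathcal J\cdot\nabla g)$. Then*
$$\nu_n^\gamma(\varphi)-\nu(\varphi)=\frac{N_n}{\sqrt{\Gamma_n}}+(\varrho+o(1))\frac{\Gamma_n^{(4)}}{\Gamma_n},\qquad N_n\xrightarrow{d}\mathcal N(0,\sigma^2),$$
*where the $o(1)$ is deterministic. In particular, (i)–(iii) of Theorem 1 hold for $\nu_n^\gamma(\varphi)-\nu(\varphi)$ with $\hat\gamma_n=\Gamma_n^{(4)}/\sqrt{\Gamma_n}$.*

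**Remark 4.** For $\gamma_k=k^{-1/7}$,
$$n^{3/7}\big(\nu_n^\gamma(\varphi)-\nu(\varphi)\big)\xrightarrow{d}\mathcal N\big(2\varrho,\tfrac67\sigma^2\big).$$
For $\gamma_k=k^{-\beta}$ with $\frac17<\beta<1$, the CLT is unbiased and has rate $n^{(1-\beta)/2}$.

To see that $3/7$ is sharp, take $d=u=1$, $f=\lambda x^2/2$ with $0<\lambda<4$, and $\varphi=x^2$. Up to a constant,
$$g=\Big(\frac1\lambda+\frac14\Big)x^2+\frac{xv}\lambda+\frac{v^2}{4\lambda},$$
so $\sigma^2=(4+\lambda)/\lambda^3$ and $\varrho=\lambda/48$. Both are nonzero, and (3) with $q=3$ rules out an error $o_P(n^{-3/7})$.

## 4 Discussion

Randomizing the midpoint improves numerical integration as well as sampling, and momentum improves it further. Both gains hold under the smoothness for which the method was designed.

Our sharpness statements concern these particular algorithms and estimators. Metropolis-adjusted chains, for example, can attain the rate $n^{1/2}$, and other samplers have a better dependence on the dimension [CCLZ26]. Our proofs use strong convexity and do not cover discontinuous test functions.

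## 5 Additional Notations and Common Lemmas

From now on the underdamped case is in normalized units, so $u=1$ and $M<4$. We treat the two cases together.

- In the overdamped case, $z=x$, $\mu=\pi$, and we set $a\equiv1$ and $K(t)y=y$.
- In the underdamped case, $z=(x,v)$, $\mu=\nu$, and $K(t)y=(a(t)y,a'(t)y)$.

The diffusion is $Z_t$, its position is $X_t$, and the chain is $z_k$. Let $Q_h\psi(z)=\mathbb E\psi(\Phi_h(z))$ and $Q_{k,j}=Q_{\gamma_{k+1}}\cdots Q_{\gamma_j}$, with $Q_{k,k}=I$. The *one-step defect* is
$$\mathcal D_h(\psi)=\mu(Q_h\psi)-\mu(\psi).$$

We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. An $O(\cdot)$ or $o(\cdot)$ estimate holds *in moments* if it holds in every $L^r$ with $r<\infty$. Unless called universal, constants $c,C$ may depend on $f,d,p,r$, the initial law and the fixed test function $\varphi$.

By mollification, an estimate in terms of $[\psi]_p$ need only be proved for smooth $\psi$. Since the noise is additive and $\nabla f\in\mathcal C^1$, all flows are $\mathcal C^1$ in their initial point.

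### 5.1 The local error

By variation of constants, with the same Brownian motion and the same starting point,
$$\Phi_h(Z_0)-Z_h=\int_0^hK(h-s)\nabla f(X_s)\,ds-hK(h-\tau)\nabla f(\hat x),$$
$$\hat x-X_\tau=\int_0^\tau a(\tau-s)\big(\nabla f(X_s)-\nabla f(X_0)\big)ds .$$
For $Z_0=z$ and $s\le1$ we have $\|X_s-X_0\|_r\le C\sqrt s\,(1+|z|)$. Hence
$$\|\Phi_h(z)-Z_h\|_r\le Ch^{3/2}(1+|z|).\tag{5}$$

Now let $Z_0\sim\mu$ and reverse time. The stationary overdamped diffusion is reversible. The stationary underdamped diffusion is reversible up to the sign of the velocity (see [LS16]).

Take independent $Z\sim\mu$, $\alpha\sim U[0,1]$ and a Brownian motion $B$. Let $Y_t=Y_t(z)$ be the position of the diffusion driven by $B$, started from $x$ in the overdamped case and from $(x,-v)$ in the underdamped case. With $F_t=\nabla f(Y_t)$ and $\bar\tau=h-\tau$, define
$$\begin{aligned}
\xi(z)&=\int_0^hK(t)F_t\,dt-hK(\bar\tau)F_{\bar\tau},\qquad
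e(z)=\int_{\bar\tau}^ha(t-\bar\tau)(F_t-F_h)\,dt,\\
\zeta(z)&=hK(\bar\tau)\big(F_{\bar\tau}-\nabla f(Y_{\bar\tau}+e)\big).
\end{aligned}\tag{6}$$
Substituting $t=h-s$ in the two error formulas gives the first identity below. Averaging over $\alpha$ gives the second.
$$\mu Q_h=\mathrm{Law}\big(Z+\xi(Z)+\zeta(Z)\big),\qquad \mathbb E[\xi(Z)\mid Z,B]=0.\tag{7}$$

### 5.2 Contraction

**Lemma 1.** *There are a Euclidean norm $|\cdot|_*$ and $c,h_0>0$ such that, almost surely, $\Phi_h$ is $e^{-ch}$-Lipschitz for $h\le h_0$, and the flow $Z_0\mapsto Z_t$ is $e^{-ct}$-Lipschitz. In the underdamped case $|(x,v)|_*^2=|x|^2+|x+v|^2$. If also $M=1$, one may take $c=1/(32\kappa)$ and $h_0=c_0\kappa^{-1/4}$ with $c_0$ universal.*

*Proof.* In the overdamped case the flow is $e^{-mt}$-Lipschitz. For $h\le1/M$, the matrix $D\Phi_h=I-hH(\hat x)(I-\tau H(x))$ has norm at most $1-mh+M^2h^2$.

In the underdamped case the norm is that of [CCBJ18]. For $y=(y_1,y_2)$ and a matrix $mI\preceq H_1\preceq MI$, put
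$$Ay=(y_2,-2y_2-H_1y_1),\qquad \mathcal E=|y_2|^2+y_1\cdot H_1y_1,\qquad \chi=1-\tfrac12\sqrt M>0.$$
Then
$$\langle y,Ay\rangle_*=-\mathcal E-y_2\cdot H_1y_1\le-\chi\mathcal E,\qquad \mathcal E\ge\tfrac m8|y|_*^2 .$$
Taking $H_1=H(X_t)$ proves the claim for the flow.

For the chain take $H_1=H(\hat x)$, and suppose that $\vartheta:=h+h^2/\sqrt m\le1$. The derivative $\hat y$ of $\hat x$ in the direction $y$ satisfies
$$|\hat y-y_1|\le h|y_2|+2h^2|y_1|\le2\vartheta\sqrt{\mathcal E}.$$
We have $D\Phi_h\,y=y+hAy+R$, where
$$R_1=(a(h)-h)y_2-ha(h-\tau)H_1\hat y,\qquad R_2=(a'(h)-1+2h)y_2+hH_1\big(y_1-a'(h-\tau)\hat y\big).$$
Since $|H_1y_1|\le2\sqrt{\mathcal E}$, we get $|Ay|\le C\sqrt{\mathcal E}$ and $|R|\le Ch\vartheta\sqrt{\mathcal E}$ with $C$ universal.

The identity $2a+a'=1$ gives $2R_1+R_2=hH_1(y_1-\hat y)$. Therefore
$$|\langle y,R\rangle_*|=\big|hH_1y_1\cdot(y_1-\hat y)+y_2\cdot(R_1+R_2)\big|\le Ch\vartheta\mathcal E .$$
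It follows that $|D\Phi_h\,y|_*^2\le|y|_*^2-h(2\chi-C\vartheta)\mathcal E$. Once $C\vartheta\le\chi$, this is at most $(1-\chi mh/8)|y|_*^2$. When $M=1$ we have $\chi=1/2$ and $m=1/\kappa$, which gives the stated constants. ∎

In Theorems 1 and 2 we may assume $\mu(\varphi)=0$. We may also assume that $\gamma_1$ is as small as we like. Indeed, discarding finitely many steps changes $\sum_k\gamma_k\varphi(z_{k-1})$ by a fixed random variable and each $\Gamma_n^{(\ell)}$ by a constant.

Comparison with a stationary solution gives $\sup_t\|Z_t\|_r\le C(1+|z|)$ when $Z_0=z$. Drive the chain and the diffusion by the same Brownian motion, from $z_k=z$ and $Z_{\Gamma_k}=z'$. Summing the local errors (5) with Lemma 1 gives, for $j\ge k$,
$$\|z_j-Z_{\Gamma_j}\|_r\le Ce^{-c(\Gamma_j-\Gamma_k)}|z-z'|+C\gamma_{k+1}^{1/2}(1+|z'|).\tag{8}$$
So the chain obeys the same moment bound as the diffusion. Lemma 1 then yields
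$$[Q_{k,j}\psi]_p\le Ce^{-c(\Gamma_j-\Gamma_k)}[\psi]_p,\qquad [P_t\psi]_p\le Ce^{-ct}[\psi]_p.\tag{9}$$
In particular, the integral defining $g$ converges, and $[g]_p\le C[\varphi]_p$.

### 5.3 Reduction to the one-step defect

Let $S_n=\sum_{k=1}^n\gamma_k\varphi(z_{k-1})$ and $g_{k,n}=\sum_{j=k}^{n-1}\gamma_{j+1}Q_{k,j}\varphi$. By (9), $[g_{k,n}]_p\le C$.

**Lemma 2.** *Let $q\ge1$. Suppose that the numbers $\gamma_k^{-q-1}\mathcal D_{\gamma_k}(g_{k,n})$, $1\le k\le n$, are bounded and tend to $\varrho$ as $k\to\infty$ and $\Gamma_n-\Gamma_k\to\infty$. Then*
$$S_n=\sqrt{\Gamma_n}\,N_n+(\varrho+o(1))\Gamma_n^{(q+1)},\qquad N_n\xrightarrow{d}\mathcal N\big(0,2\mu(\varphi g)\big),$$
*with a deterministic $o(1)$.*

*Proof.* **The mean.** We have $\mathbb ES_n=\mathbb Eg_{0,n}(z_0)=\mu(g_{0,n})+O(1)$. Since $g_{k-1,n}=\gamma_k\varphi+Q_{\gamma_k}g_{k,n}$ and $g_{n,n}=0$, telescoping gives
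$$\mu(g_{0,n})=\sum_{k=1}^n\mathcal D_{\gamma_k}(g_{k,n}).$$
For fixed $k_0$ and $T$, the step-sizes with $k\le k_0$ or $\Gamma_n-\Gamma_k\le T$ sum to at most $\Gamma_{k_0}+T+\gamma_1$. So for every $\epsilon>0$,
$$\big|\mathbb ES_n-\varrho\,\Gamma_n^{(q+1)}\big|\le\epsilon\,\Gamma_n^{(q+1)}+C_\epsilon .$$
The left side is thus $o(\Gamma_n^{(q+1)})$ if $\Gamma_n^{(q+1)}\to\infty$. Otherwise it is bounded and can be absorbed into $\sqrt{\Gamma_n}N_n$.

**The fluctuations.** Let $(Z_t)$ be a stationary solution driven by the same Brownian motion as the chain, and put
$$\Delta_k=\varphi(z_{k-1})-\frac1{\gamma_k}\int_{\Gamma_{k-1}}^{\Gamma_k}\varphi(Z_t)\,dt.$$
By (8), $\|z_k-Z_{\Gamma_k}\|_r\to0$ for all $r$. Hence $\|\Delta_k\|_2\to0$.

Let $\mathcal F_k$ be the history of both processes up to time $\Gamma_k$. For $j>k$,
$$\mathbb E[\Delta_j\mid\mathcal F_k]=Q_{k,j-1}\varphi(z_k)-\frac1{\gamma_j}\int_{\Gamma_{j-1}}^{\Gamma_j}P_{t-\Gamma_k}\varphi(Z_{\Gamma_k})\,dt .$$
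By (9), this variable has standard deviation at most $Ce^{-c(\Gamma_{j-1}-\Gamma_k)}$. Since $\Delta_k$ is $\mathcal F_k$-measurable, summing the covariances gives
$$\mathrm{Var}\Big(S_n-\int_0^{\Gamma_n}\varphi(Z_t)\,dt\Big)\le C\sum_{k\le n}\gamma_k\|\Delta_k\|_2=o(\Gamma_n).$$

We now use Bhattacharya's theorem [Bha82, Theorem 2.1]. It states that if the $L^2(\mu)$ generator of a stationary ergodic Markov process maps $g$ to $-\varphi$, then
$$T^{-1/2}\int_0^T\varphi(Z_t)\,dt\xrightarrow{d}\mathcal N\big(0,2\mu(\varphi g)\big).$$
Its hypotheses hold by (9). So $(S_n-\mathbb ES_n)/\sqrt{\Gamma_n}$ has the same limit. ∎

### 5.4 A change of variables

**Lemma 3.** *Let $Z\sim\mu\propto e^{-U}$ on $\mathbb R^N$, with $U\in\mathcal C^2$ and $\|D^2U\|\le\Lambda$. Let $\eta$ be a $\mathcal C^1$ vector field depending on a random element $\omega$ independent of $Z$. Suppose that for some $s>0$ and some fixed invertible matrix $S$,*
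$$\sqrt N\sup_z\|S\,D\eta(z)\,S^{-1}\|\le s\quad\text{a.s.},\qquad \mathbb Ee^{|\eta(Z)|^2/s^2}\le2 .$$
*Define*
$$L=e^{U(Z)-U(Z+\eta(Z))}\det(I+D\eta(Z)),\qquad \delta\eta=(\nabla U\cdot\eta-\operatorname{div}\eta)(Z).$$
*For each $r\ge1$ there are $c_r,C_r>0$, depending only on $r$ and $\Lambda$, such that if $s\le c_r$, then*
$$\mathbb E\big[L\,\Psi(Z+\eta(Z),\omega)\big]=\mathbb E\,\Psi(Z,\omega)\quad\text{for all integrable }\Psi,\tag{10}$$
$$\|L-1\|_r\le C_rs,\qquad \|L-1+\delta\eta\|_r\le C_rs^2.\tag{11}$$

*Proof.* Let $|\lambda|s\le1/2$, and let $L_\lambda$ be defined from $\lambda\eta$ in the same way. The field $\lambda\eta$ is a strict contraction for the norm $|S\cdot|$. So $z\mapsto z+\lambda\eta(z)$ is a diffeomorphism with positive Jacobian. Changing variables gives $\mathbb EL_\lambda=1$ and (10).

For $\|A\|\le1/2$ we have $|\log\det(I+A)-\operatorname{tr}A|\le N\|A\|^2$. The determinant and the trace are invariant under conjugation by $S$. Together with Taylor's formula for $U$, this gives
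$$\log L_\lambda=-\lambda\,\delta\eta+R_\lambda,\qquad |R_\lambda|\le\lambda^2\big(\tfrac\Lambda2|\eta(Z)|^2+s^2\big).$$
Take $\lambda=\pm c/s$ with $c=c(\Lambda)$ small. By Cauchy–Schwarz,
$$\mathbb Ee^{-\lambda\,\delta\eta/2}\le(\mathbb EL_\lambda)^{1/2}\big(\mathbb Ee^{|R_\lambda|}\big)^{1/2}\le2 .$$
Thus $|\delta\eta|/s$ and $|R_1|/s^2$ have exponential moments with constants depending only on $\Lambda$. Now (11) follows from $|e^y-1-y|\le y^2e^{|y|}$ with $y=\log L$. ∎

## 6 Proofs for Section 2

In this section $J_t$ is the Jacobian of the diffusion flow. It satisfies $\|J_t\|\le1$ and $\|J_t-I\|\le Mt$. For $\psi\in\mathcal C^2$ we put $[\psi]_{2,p}=|\nabla\psi|_p+|D^2\psi|_p$.

**Lemma 4.** *The following hold as $h\to0$.*

*(a) $|\mathcal D_h(\psi)|\le o(h^{5/2})[\psi]_p$, uniformly in $\psi$.*

*(b) $|\mathcal D_h(\psi)|\le Ch^3[\psi]_{2,p}$. Moreover, for each $\psi$ with $[\psi]_{2,p}<\infty$,*
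$$h^{-3}\mathcal D_h(\psi)\to\tfrac1{12}\pi\big(\|H\|_F^2\,\mathcal A\psi\big).$$

*Proof.* The Hessian is bounded and continuous. So, at $z=Z$ and in moments,
$$F_t-F_0=\sqrt2\,H(Z)B_t+o(\sqrt t).\tag{12}$$
Inserting this in (6) gives, in moments,
$$\xi=\sqrt2\,H(Z)\Big(\int_0^hB_t\,dt-hB_{\bar\tau}\Big)+o(h^{3/2}),\qquad \zeta=\zeta_0+o(h^{5/2}),\tag{13}$$
where
$$\zeta_0=-\sqrt2\,hH(Z)^2\int_{\bar\tau}^h(B_t-B_h)\,dt .$$
The variable $\zeta_0$ is $O(h^{5/2})$ in moments. It is centered given $Z$, $\tau$ and $(B_t)_{t\le\bar\tau}$. Put $\eta=\xi+\zeta$, $Z^\theta=Z+\theta\eta(Z)$ and $G=\nabla\psi$.

**(a)** The matrix
$$h^{-1}D\eta=h^{-1}\int_0^hH(Y_t)J_t\,dt-H(Y_{\bar\tau}+e)(J_{\bar\tau}+De)$$
is bounded by a constant. Almost surely it tends to $0$ locally uniformly in $z$. Also $|\eta(Z)|\le Ch(1+|Z|+\sup_{t\le1}|B_t|)$.

So Lemma 3 applies to $\theta\eta$ with $S=I$ and $s=Ch$. Call the resulting weight $L^\theta$. By (11) and dominated convergence, in moments and uniformly in $\theta\in[0,1]$,
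$$L^\theta-1=o(h),\qquad \eta(Z^\theta)-\eta(Z)=o(h^{5/2}).$$
By (7) and (10),
$$\mathcal D_h(\psi)=\mathbb E[G(Z)\cdot\eta(Z)]+\int_0^1\mathbb E\big[G(Z^\theta)\cdot\big(\eta(Z)-L^\theta\eta(Z^\theta)\big)\big]d\theta .$$
The first term equals $\mathbb E[G(Z)\cdot(\zeta-\zeta_0)]$. Both terms are therefore $o(h^{5/2})[\psi]_p$.

**(b)** We may assume $[\psi]_{2,p}\le1$. Every $O(\cdot)$ below is uniform in such $\psi$, while limits are for a fixed $\psi$. By Taylor's formula and (7),
$$\mathcal D_h(\psi)=\mathbb E[G(Z)\cdot\zeta]+\int_0^1(1-\theta)\,\mathbb E\big[\eta(Z)\cdot D^2\psi(Z^\theta)\eta(Z)\big]d\theta.\tag{14}$$
The vector $\int_0^hB_t\,dt-hB_{\bar\tau}$ is independent of $Z$ and has covariance $\frac{h^3}6I$. By (13), the last term of (14) is $O(h^3)$ and equals
$$\tfrac{h^3}6\,\pi\big(\operatorname{tr}(H^2D^2\psi)\big)+o(h^3).\tag{15}$$

We turn to the first term of (14). We have $G(Y_{\bar\tau})-G(Z)=O(\sqrt h)$ in moments, and this difference is orthogonal to $\zeta_0$. So replacing $G(Z)$ by $G(Y_{\bar\tau})$ costs $o(h^3)$, uniformly in $\psi$.

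Restart the stationary process $Y$ at time $\bar\tau$. This gives $\mathbb E[G(Y_{\bar\tau})\cdot\zeta]=-h\,\mathbb E\,T(\tau)$, where
$$T(t)=\int_0^1\mathbb E\big[G(Z)\cdot H\big(Z+\theta e_t(Z)\big)e_t(Z)\big]d\theta,\qquad e_t(z)=\int_0^t(F_s-F_t)\,ds .$$
Lemma 3 applies to $\theta e_t$, with its parameter of order $t$. Let $L$ be the weight and $Z'=Z+\theta e_t(Z)$. In moments,
$$e_t(Z)=O(t^{3/2}),\quad L-1=O(t),\quad G(Z')-G(Z)=O(t^{3/2}),\quad e_t(Z')-e_t(Z)=O(t^{5/2}).$$
Up to $O(t^{5/2})$, the integrand of $T(t)$ is therefore $\mathbb E[L\,G(Z')\cdot H(Z')e_t(Z')]$. By (10), this equals $\mathbb E[G(Z)\cdot H(Z)e_t(Z)]$. Writing $\Theta_t=F_t-F_0$, we obtain
$$T(t)=\int_0^t\big(I(s)-I(t)\big)ds+O(t^{5/2}),\qquad I(t):=\mathbb E[(HG)(Z)\cdot\Theta_t].\tag{16}$$

It remains to expand $I(t)$ without differentiating $H$. By reversibility the pair $(Z,Y_t)$ is exchangeable, so
$$I(t)=-\tfrac12\mathbb E\big[\big((HG)(Y_t)-(HG)(Z)\big)\cdot\Theta_t\big].$$
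The Jacobian of $z\mapsto\Theta_t$ is $H(Y_t)J_t-H(z)$. Hence
$$\big((HG)(Y_t)-(HG)(z)\big)\cdot\Theta_t=\tfrac12G(z)\cdot\nabla_z|\Theta_t|^2+\Theta_t\cdot H(Y_t)\big(G(Y_t)-J_tG(z)\big).$$
Integrating the first term by parts against $\pi$ gives
$$I(t)=\tfrac14\mathbb E\big[|\Theta_t|^2\mathcal A\psi(Z)\big]-\tfrac12\mathbb E\big[\Theta_t\cdot H(Y_t)\big(G(Y_t)-J_tG(Z)\big)\big].$$
By (12) and the analogous expansion of $G(Y_t)$, we get $I(t)=O(t)$ and
$$I(t)/t\to\ell:=\tfrac12\pi\big(\|H\|_F^2\mathcal A\psi\big)-\pi\big(\operatorname{tr}(H^2D^2\psi)\big).$$
By (16), $T(t)=O(t^2)$ and $T(t)/t^2\to-\ell/2$. So the first term of (14) is $O(h^3)$ and equals $h^3\ell/6+o(h^3)$. On adding (15), the trace terms cancel. ∎

The function $g_{k,n}$ need not have two derivatives. The next lemma shows that it is close to a function that does.

**Lemma 5.** *Let $[\varphi]_p<\infty$. Then $P_t\varphi\in\mathcal C^2$ for $t>0$, and*
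$$[P_t\varphi]_{2,p}\le Ct^{-1/2}e^{-ct}.\tag{17}$$
*Moreover, $\bar g_{k,n}:=\int_0^{\Gamma_n-\Gamma_k}P_t\varphi\,dt$ satisfies $[g_{k,n}-\bar g_{k,n}]_{p+2}\le C\sqrt{\gamma_k}$.*

*Proof.* **Step 1: smoothing.** For continuous $F$ of polynomial growth, the Bismut–Elworthy–Li formula [EL94] reads
$$\nabla P_tF(x)=\frac1{\sqrt2\,t}\,\mathbb E\Big[F(X_t)\int_0^tJ_s^\top dW_s\Big].$$
It extends from smooth $f$ to our $f$ by mollification, since the flows and their Jacobians converge. So $P_tF\in\mathcal C^1$ and $|\nabla P_tF|_p\le Ct^{-1/2}|F|_p$.

Let $J_{s,t}$ be the Jacobian of the flow from time $s$ to time $t$. Then $J_t=I-\int_0^tJ_{s,t}H(X_s)\,ds$. For a $\mathcal C^1$ test function $\psi$, the Markov property turns $\nabla P_t\psi=\mathbb E[J_t^\top\nabla\psi(X_t)]$ into
$$\nabla P_t\psi=P_t\nabla\psi-\int_0^tP_s\big(H\nabla P_{t-s}\psi\big)ds.\tag{18}$$
Hence $P_t\psi\in\mathcal C^2$ and $[P_t\psi]_{2,p}\le Ct^{-1/2}[\psi]_p$ for $t\le1$. Apply this over the time $t'=\min(t/2,1)$ to $\psi=P_{t-t'}\varphi\in\mathcal C^1$, and use (9). This proves (17). Formula (18) also gives
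$$[P_s\psi-\psi]_{p+1}\le C\sqrt s\,[\psi]_{2,p}\qquad(s\le1).\tag{19}$$

**Step 2: comparing one step.** We claim that
$$[(Q_h-P_h)\psi]_{p+1}\le C\min\big\{h[\psi]_p,\ h^{3/2}[\psi]_{2,p}\big\}.\tag{20}$$

The squared Hellinger distance is at most the relative entropy. So for any two laws,
$$|\mu_1(F)-\mu_2(F)|^2\le2\,\mathrm{KL}(\mu_1\|\mu_2)\big(\mu_1(|F|^2)+\mu_2(|F|^2)\big).$$
Let $X_0=x$ and $\bar X_s=x-s\nabla f(x)+\sqrt2\,W_s$. By Girsanov's theorem, the relative entropy of the law of $X_s$ with respect to that of $\bar X_s$ is at most
$$\tfrac14\int_0^s\mathbb E|\nabla f(X_t)-\nabla f(x)|^2dt\le Cs^2(1+|x|)^2.$$
Given $(\tau,W_\tau)$, the vectors $\Phi_h(x)$ and $\bar X_h$ are Gaussian with the same covariance. Their relative entropy is $h^2|\nabla f(\hat x)-\nabla f(x)|^2/(4(h-\tau))$. Since $\mathbb E(h-\tau)^{-1/2}=2h^{-1/2}$, we obtain for $s\le h$
$$|\mathbb EF(X_s)-\mathbb EF(\bar X_s)|+|\mathbb EF(\Phi_h(x))-\mathbb EF(\bar X_h)|\le Ch\,|F|_p(1+|x|)^{p+1}.\tag{21}$$

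Now write
$$\nabla(Q_h-P_h)\psi(x)=\mathbb E\big[\nabla\psi(\Phi_h)-\nabla\psi(X_h)\big]+\mathbb E\big[(D\Phi_h-I)^\top\nabla\psi(\Phi_h)-(J_h-I)^\top\nabla\psi(X_h)\big].$$
The first bound in (20) follows from (21) and $\|D\Phi_h-I\|+\|J_h-I\|\le Ch$.

For the second bound, use (5) in the first expectation. In the second expectation, replace both gradients by $\nabla\psi(x)$. Each of these steps contributes at most $Ch^{3/2}[\psi]_{2,p}(1+|x|)^{p+1}$. What remains is $\mathbb E[D\Phi_h-J_h]^\top\nabla\psi(x)$. By (21) with $F=H$,
$$\mathbb E[D\Phi_h-J_h]=\int_0^h\mathbb E[H(X_s)-H(\bar X_s)]\,ds+O(h^2)=O\big(h^2(1+|x|)\big).$$
This proves (20).

**Step 3: summation.** Put $\tilde g_{k,n}=\sum_{j=k}^{n-1}\gamma_{j+1}P_{\Gamma_j-\Gamma_k}\varphi$. By (17), (19) and the monotonicity of the step-sizes,
$$[\tilde g_{k,n}-\bar g_{k,n}]_{p+1}\le C\gamma_k+C\sqrt{\gamma_k}\sum_{j>k}\gamma_j\frac{e^{-c(\Gamma_j-\Gamma_k)}}{\sqrt{\Gamma_j-\Gamma_k}}\le C\sqrt{\gamma_k}.$$
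Also $[\bar g_{i,n}]_{2,p}\le C$ by (17). Apply (20) separately to $\bar g_{i,n}$ and to $\tilde g_{i,n}-\bar g_{i,n}$. This gives $[(Q_{\gamma_i}-P_{\gamma_i})\tilde g_{i,n}]_{p+2}\le C\gamma_i^{3/2}$. Finally,
$$g_{k,n}-\tilde g_{k,n}=\sum_{i=k+1}^nQ_{k,i-1}(Q_{\gamma_i}-P_{\gamma_i})\tilde g_{i,n},$$
so (9) gives $[g_{k,n}-\tilde g_{k,n}]_{p+2}\le C\sqrt{\gamma_k}$. ∎

**Proof of Theorem 1.** By Lemma 5 and Lemma 4(a),
$$\gamma_k^{-3}\mathcal D_{\gamma_k}(g_{k,n})=\int_0^{\Gamma_n-\Gamma_k}\gamma_k^{-3}\mathcal D_{\gamma_k}(P_t\varphi)\,dt+o(1)$$
as $k\to\infty$. The remainder is bounded, and its convergence is uniform in $n$.

By Lemma 4(b) and (17), the integrand is dominated by $Ct^{-1/2}e^{-ct}$. So the left side is bounded. As $k\to\infty$ and $\Gamma_n-\Gamma_k\to\infty$, it tends to
$$\frac1{12}\int_0^\infty\pi\big(\|H\|_F^2\,\mathcal AP_t\varphi\big)dt=-\frac1{12}\mathrm{Cov}_\pi\big(\varphi,\|H\|_F^2\big).$$
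Here we used Kolmogorov's equation $\partial_tP_t\varphi=\mathcal AP_t\varphi$, which follows from (17) and Itô's formula. Lemma 2 with $q=2$ now gives (2), and (i)–(iii) follow from (2). ∎

## 7 Proofs for Section 3

Both results of Section 3 rest on the following estimate.

**Lemma 6.** *For (RULMC) in normalized units:*

*(a) There are universal $c,C>0$ such that $W_2(\nu Q_h,\nu)\le Cdh^4$ for all $h\le c$.*

*(b) $|\mathcal D_h(\psi)-h^4\nu(\mathcal J\cdot\nabla\psi)|\le o(h^4)[\psi]_p$ as $h\to0$, uniformly in $\psi$.*

*Proof.* In Steps 1 and 2 all constants are universal, apart from their dependence on a moment order $r$. Subscripts $x$ and $v$ denote position and velocity components.

**Step 1: size of the error and of its derivatives.** The reversed position solves
$$Y_t=x-a(t)v-\int_0^ta(t-s)F_s\,ds+2\int_0^ta'(t-s)B_s\,ds.\tag{22}$$
Let $\Xi=|v|+|\nabla f(x)|+\sup_{t\le1}|B_t|$. For $t\le h\le c$, equation (22) gives
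$$|Y_t-x|\le Ct\,\Xi,\qquad \|\partial_xY_t-I\|\le Ct^2,\qquad \|\partial_vY_t+tI\|\le Ct^2.\tag{23}$$
By (6), it follows that
$$|\xi|\le Ch^2\Xi,\qquad |e|\le Ch^3\Xi,\qquad |\zeta|\le Ch^4\Xi .$$
For $\eta=\xi$ and for $\eta=\zeta$, we also have, uniformly in $z$,
$$\|\partial_x\eta_x\|\le Ch^2,\quad \|\partial_v\eta_x\|\le Ch^3,\quad \|\partial_x\eta_v\|\le Ch,\quad \|\partial_v\eta_v\|\le Ch^2.\tag{24}$$
Only the block $\partial_x\eta_v$ may exceed the order $h^2$. After conjugation by $S=\mathrm{diag}(I_d,hI_d)$, all four blocks are $O(h^2)$.

At $z=Z$ we have $\mathbb Ee^{\Xi^2/(Cd)}\le2$. This is clear for the terms in $v$ and $B$. For the gradient we recall the known sub-Gaussian bound (see [Neg22]). For every $y\in\mathbb R^d$,
$$1=\mathbb E_\pi e^{f(x)-f(x-y)}\ge\mathbb E_\pi e^{y\cdot\nabla f(x)-M|y|^2/2}.$$
Integrating the resulting bound on $\mathbb E_\pi e^{y\cdot\nabla f}$ over $y\sim\mathcal N(0,2\lambda I_d)$ gives $\mathbb E_\pi e^{\lambda|\nabla f|^2}\le(1-2\lambda M)^{-d/2}$. It remains to take $\lambda=c/d$.

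**Step 2: velocity first, then position.** If $\sqrt d\,h^2$ exceeds a small universal constant, then (7) already gives $W_2(\nu Q_h,\nu)\le C\sqrt d\,h^2\le Cdh^4$. So assume that $\sqrt d\,h^2$ is small.

Split the error into three fields:
$$\xi^1=(0,\xi_v),\qquad \xi^2=(\xi_x,0),\qquad \xi^3=\zeta .$$
For $i=1,2,3$ and $\theta\in[0,1]$, put
$$\eta^{i,\theta}=\sum_{l<i}\xi^l+\theta\xi^i,\qquad Z^{i,\theta}=Z+\eta^{i,\theta}(Z).$$
By (7), the three paths $\theta\mapsto\mathrm{Law}(Z^{i,\theta})$ together join $\nu$ to $\nu Q_h$. By Step 1, Lemma 3 applies to each $\eta^{i,\theta}$ with $\Lambda=4$ and $s=C\sqrt d\,h^2$. Call the weight $L^{i,\theta}$.

For $i=1,2$ and any measurable $G$ of polynomial growth, (10) and (7) give
$$\mathbb E\big[L^{i,\theta}\,G(Z^{i,\theta})\cdot\xi^i(Z^{i,\theta})\big]=\mathbb E\big[G(Z)\cdot\xi^i(Z)\big]=0 .$$
Define $j^{3,\theta}=\zeta(Z)$ and, for $i=1,2$,
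$$j^{i,\theta}=\xi^i(Z)-L^{i,\theta}\xi^i(Z^{i,\theta})=(1-L^{i,\theta})\,\xi^i(Z)+L^{i,\theta}\big(\xi^i(Z)-\xi^i(Z^{i,\theta})\big).\tag{25}$$
Then in all three cases
$$\mathbb E[\xi^i(Z)\mid Z^{i,\theta}]=\mathbb E[j^{i,\theta}\mid Z^{i,\theta}].\tag{26}$$

The points $Z^{1,\theta}$ and $Z$ have the same position, and $\xi^2$ has no velocity component. So the large block $\partial_x\xi_v$ does not enter the difference $\xi^i(Z)-\xi^i(Z^{i,\theta})$ for $i=1$ or $i=2$. By (24), this difference is at most $Ch^4\Xi$. With (11), we obtain
$$\|j^{i,\theta}\|_4\le C\sqrt d\,h^2\cdot\sqrt d\,h^2+C\sqrt d\,h^4\le Cdh^4\qquad(i=1,2,3).\tag{27}$$

The path $\theta\mapsto\mathrm{Law}(Z^{i,\theta})$ solves the continuity equation with the velocity field (26). By [AGS08, Theorem 8.3.1], the $W_2$ distance between the endpoints of such a path is at most the integral over $\theta$ of the $L^2$ norm of its velocity. So (27) proves (a).

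**Step 3: the leading term.** Now fix $f$ and let $h\to0$. Put $\bar\alpha=\alpha-\frac12$. By (22), almost surely $Y_t=x-tv+o(t)$, locally uniformly in $z$. Hence $F_t=\nabla f-tHv+o(t)$ and
$$K(t)F_t=(0,\nabla f)+t(\nabla f,w)+o(t).$$
By (6), (23) and the continuity of $H$, the following limits hold almost surely, locally uniformly in $z$:
$$h^{-2}\xi\to\bar\alpha(\nabla f,w),\qquad h^{-4}\zeta\to-\tfrac16\alpha^3(0,H^2v),$$
$$h^{-2}\partial_x\xi_x\to\bar\alpha H,\qquad h^{-2}\partial_v\xi_x\to0,\qquad h^{-2}\partial_v\xi_v\to-\bar\alpha H.$$
In particular, $h^{-2}\delta\xi^i\to\bar\alpha\,b_i(Z)$ for $i=1,2$.

By (11) and (25), $h^{-4}j^{i,\theta}$ converges in probability to $\bar j^{i,\theta}(Z,\alpha)$, where
$$\bar j^{1,\theta}=\bar\alpha^2\theta\,\big(0,\ b_1w+Hw\big),\qquad \bar j^{2,\theta}=\bar\alpha^2\big((b_1+\theta b_2)\nabla f-\theta H\nabla f,\ 0\big),\qquad \bar j^{3,\theta}=-\tfrac16\alpha^3\big(0,\ H^2v\big).$$
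Since $\mathbb E\bar\alpha^2=\frac1{12}$ and $\mathbb E\alpha^3=\frac14$, the sum $\sum_i\int_0^1\mathbb E_\alpha\,\bar j^{i,\theta}\,d\theta$ is the field $\mathcal J$ of (4). Therefore, by (26) and (10),
$$h^{-4}\mathcal D_h(\psi)-\nu(\mathcal J\cdot\nabla\psi)=\sum_{i=1}^3\int_0^1\mathbb E\Big[\nabla\psi(Z^{i,\theta})\cdot\Big(h^{-4}j^{i,\theta}-L^{i,\theta}\,\bar j^{i,\theta}(Z^{i,\theta},\alpha)\Big)\Big]d\theta .$$

The inner difference does not depend on $\psi$. It tends to $0$ in probability, because $\bar j^{i,\theta}$ is continuous and $L^{i,\theta}\to1$. By (27) and (11) it is bounded in $L^4$, uniformly in $\theta$, so it tends to $0$ in $L^2$. Since $\|\nabla\psi(Z^{i,\theta})\|_2\le C[\psi]_p$, Cauchy–Schwarz and dominated convergence prove (b). ∎

### 7.1 Proofs for Section 3.1

**Proof of Proposition 3.1.** In normalized units $M=1$ and $m=1/\kappa$. The quantity $\sqrt m\,W_2$ on positions is unchanged by the normalization.

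Let $W_*$ be the Wasserstein-2 distance for $|\cdot|_*$. It is equivalent to $W_2$ with universal constants. By Lemma 1, $Q_h$ contracts $W_*$ by the factor $e^{-h/(32\kappa)}$. So it has a unique invariant law $\nu_h$ with finite second moment.

For any $\nu_0$ with finite second moment, the triangle inequality and Lemma 6(a) give
$$W_*(\nu_0Q_h^n,\nu)\le e^{-nh/(32\kappa)}W_*(\nu_0,\nu)+\frac{Cdh^4}{1-e^{-h/(32\kappa)}}.$$
The last term is at most $C\kappa dh^3$. Letting $n\to\infty$ and multiplying by $\sqrt m$ gives the bias bound.

Let $x^*=\arg\min f$. Integration by parts gives
$$m\,\mathbb E_\pi|x-x^*|^2\le\mathbb E_\pi[\nabla f(x)\cdot(x-x^*)]=d.$$
So $W_*(\delta_{(x^*,0)},\nu)\le C\sqrt{\kappa d}$, which gives the second bound. For the number of steps, take $h=c\min\{\kappa^{-1/4},\ \kappa^{-1/6}(\epsilon/d)^{1/3}\}$. ∎

### 7.2 Proofs for Section 3.2

**Proof of Theorem 2.** We have $[g_{k,n}]_p\le C$. By Lemma 6(b), the numbers $\gamma_k^{-4}\mathcal D_{\gamma_k}(g_{k,n})$ are bounded. They differ from $\nu(\mathcal J\cdot\nabla g_{k,n})$ by $o(1)$ as $k\to\infty$, uniformly in $n$.

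Define $j(t)$ by $\Gamma_{j(t)}\le\Gamma_k+t<\Gamma_{j(t)+1}$. Then
$$g_{k,n}(z)-g_{k,n}(0)=\int_0^{\Gamma_n-\Gamma_k}\big(Q_{k,j(t)}\varphi(z)-Q_{k,j(t)}\varphi(0)\big)dt .$$
By (9), the integrand is bounded by $C(1+|z|)^{p+1}e^{-ct}$. By (8), it tends to $P_t\varphi(z)-P_t\varphi(0)$ as $k\to\infty$. So $\nabla g_{k,n}\to\nabla g$ in the sense of distributions as $k\to\infty$ and $\Gamma_n-\Gamma_k\to\infty$.

These gradients are bounded by $C(1+|z|)^p$. The product of $\mathcal J$ with the density of $\nu$ can be approximated in $L^1((1+|z|)^pdz)$ by smooth compactly supported fields. Hence $\nu(\mathcal J\cdot\nabla g_{k,n})\to\nu(\mathcal J\cdot\nabla g)=\varrho$. Lemma 2 with $q=3$ completes the proof. ∎
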